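# A Short Proof of an Approximation Bound for Submodular Function Minimization with Covering Type Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of a non-negative submodular function, which vanishes on the empty set and is given by a value oracle, subject to $m\ge 2$ linear covering constraints with non-negative coefficients. Let $\Delta_1\ge\Delta_2\ge\cdots\ge\Delta_m$ be the support sizes of the constraints, and let $\Pi$ be the size of a largest connected component of the function. Kamiyama proved that this problem can be approximated within $\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$ in polynomial time. We give a short proof of this result by means of a different algorithm. Local ratio steps satisfy all constraints but the first. The remaining cost is then replaced by a linear one, and the first constraint is satisfied by the greedy rule for the minimum knapsack problem. The proof uses no linear programming, and the algorithm does not compute the components.

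**Keywords** Submodular function minimization · Covering constraints · Local ratio · Minimum knapsack problem

## 1 Introduction

A real-valued function $f$ on the subsets of a finite set is *submodular* when

$$f(X\cup Y)+f(X\cap Y)\le f(X)+f(Y)$$

for all subsets $X$ and $Y$. Given a value oracle, such a function can be minimized in polynomial time [8, 9, 15]. Covering constraints make the problem NP-hard, since they can express the vertex cover problem.

Several approximation algorithms are known for covering constraints. Write $\Delta_1\ge\cdots\ge\Delta_m$ for the numbers of variables occurring in the individual constraints. Iwata and Nagano [10] obtained the ratio $\Delta_1$ for set covering constraints and non-negative submodular costs. Koufogiannakis and Young [13] obtained it for general covering constraints and monotone submodular costs. For linear costs, $\{0,1\}$-variables and $\Delta_2\ge2$, Takazawa and Mizuno [16] improved the ratio to $\Delta_2$. Kamiyama [12] extended their result to non-negative submodular costs that vanish on the empty set, with the ratio

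$$\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\},$$

where $\Pi$ is the size of a largest connected component of the cost function. His proof strengthens a Lovász extension relaxation by knapsack-cover inequalities and constructs a solution of its dual. His algorithm performs general line searches in the submodular polyhedron, computes the components by symmetric submodular minimization, and uses them to trim its last step.

This note gives a simpler proof that the same ratio is attainable in polynomial time, under the same assumptions. Theorem 2 of [12] is phrased in terms of the algorithm of that paper. We reach its guarantee with a different algorithm, which needs none of the tools just listed. The idea is to linearize the cost once the constraints $2,\dots,m$ are satisfied. At that point the cost has been split into a linear part, on which we lose a factor $\Delta_2$, and a non-negative submodular remainder. We price each element at the least remaining cost of a set containing it. These prices overestimate the remainder by a factor of at most $\Pi$, and the knapsack greedy rule overpays by at most the price of one element. This explains the term $1+\Pi$. The only result we import is the polynomial-time solvability of unconstrained submodular minimization.

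The ingredients have earlier sources. Splitting the cost is the local ratio technique of Bar-Yehuda and Even [2], and our first phase is the set covering step of Iwata and Nagano [10], applied to the unused variables of a violated constraint (compare [13]). Leaving the densest constraint for last comes from [12, 16]. Bounding a submodular cost by a sum of single-element costs is a standard device [7, 11], as is the greedy rule for the minimum knapsack problem [3, 6]. Our contribution is to apply these last two to the remainder, where they replace the primal-dual treatment of the first constraint.

## 2 Preliminaries

Let $N$ be a set of $n\ge1$ elements. For $v\in\mathbb R^N$ and $X\subseteq N$, write $v(X):=\sum_{j\in X}v(j)$. The input consists of a value oracle for a submodular function $\rho\colon2^N\to\mathbb R_+$ with $\rho(\emptyset)=0$, vectors $a_1,\dots,a_m\in\mathbb R_+^N$, and numbers $b_1,\dots,b_m\in\mathbb R_+$, where $m\ge2$. We do not require $\rho$ to be monotone. As in [12], the following problem is called SCIP.

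$$\begin{array}{ll}\text{Minimize}&\rho(X)\\ \text{subject to}&a_i(X)\ge b_i\quad(i=1,\dots,m),\\ &X\subseteq N.\end{array}$$

A superset of a set satisfying a constraint also satisfies it. We assume that the instance is feasible, so $N$ itself is feasible. Put $N_i:=\{j\in N\mid a_i(j)>0\}$ and $\Delta_i:=|N_i|$, and number the constraints so that $\Delta_1\ge\cdots\ge\Delta_m$.

The *connected components* of $\rho$ are the parts of the finest partition $I_1,\dots,I_\delta$ of $N$ such that

$$\rho(X)=\sum_{p=1}^{\delta}\rho(X\cap I_p)\qquad(X\subseteq N);\tag{1}$$

see [1]. Put $\Pi:=\max_p|I_p|$. We use no property of the components other than (1).

Subtracting a linear function preserves submodularity. Moreover, a non-negative submodular function $h$ satisfies

$$h(X\cup Y)\le h(X)+h(Y)\qquad(X,Y\subseteq N).\tag{2}$$

A minimizer of a submodular function on $2^N$ can be found with a number of oracle calls and arithmetic operations polynomial in $n$ [9, 15]. The same holds for minimization over the sets containing a given element $j$, because $X\mapsto h(X\cup\{j\})$ is submodular on the subsets of $N\setminus\{j\}$.

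## 3 Algorithm

We begin with the greedy rule, which deals with the first constraint under a linear cost.

**Lemma 1** *Given $c\in\mathbb R_+^N$, one can find in polynomial time a set $K$ with $a_1(K)\ge b_1$ and the following property. If $a_1(X)\ge b_1$, and $\tau\ge0$ satisfies $c(j)\le\tau$ for all $j\in X$, then*

$$c(K)\le\min\{\Delta_1\tau,\ c(X)+\tau\}.$$

*Proof* If $b_1=0$, take $K=\emptyset$. Otherwise, for each $\theta\in\{c(j)\mid j\in N_1\}$, list the elements $j\in N_1$ with $c(j)\le\theta$ in non-decreasing order of $c(j)/a_1(j)$. Let $K_\theta$ be the shortest initial segment of this list that satisfies the first constraint, if there is one. There is one for the largest $\theta$. Let $K$ be a set $K_\theta$ of least cost $c(K_\theta)$.

Now let $X$ and $\tau$ be as in the statement. Replacing $X$ by $X\cap N_1$, we may assume that $X\subseteq N_1$. Put $\theta:=\max_{j\in X}c(j)\le\tau$. The list for $\theta$ contains $X$, so $K_\theta$ exists, and $c(K_\theta)\le\Delta_1\tau$. Let $\ell$ be the last element of $K_\theta$, and put $L:=K_\theta\setminus\{\ell\}$ and $\lambda:=c(\ell)/a_1(\ell)$. The ratio $c(j)/a_1(j)$ is at most $\lambda$ on $L$ and at least $\lambda$ on $X\setminus L$. Since $a_1(L)<b_1\le a_1(X)$, we get

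$$c(L\setminus X)\le\lambda\,a_1(L\setminus X)\le\lambda\,a_1(X\setminus L)\le c(X\setminus L).$$

Hence $c(L)\le c(X)$, and $c(K_\theta)=c(L)+c(\ell)\le c(X)+\tau$. □

The algorithm maintains a set $S\subseteq N$ and a vector $z\in\mathbb R^N$. Throughout, $h$ denotes the submodular function

$$h(X):=\rho(X)-z(X)$$

for the current $z$.

---

**Algorithm 1**

1. Set $S:=\emptyset$ and $z:=0$.
2. While $a_i(S)<b_i$ for some $i\ge2$, do the following.
   - Choose such an $i$ and put $C:=N_i\setminus S$.
   - Among the sets meeting $C$, find a set $Z$ minimizing $h(Z)/|Z\cap C|$. Let $\alpha$ be this minimum.
   - Increase $z(j)$ by $\alpha$ for every $j\in C$, and replace $S$ by $S\cup Z$.
3. For each $j\in N$, find a set $Y_j$ minimizing $h$ among the sets containing $j$. Put $c(j):=h(Y_j)$.
4. Apply Lemma 1 to $c$ to obtain $K$, and output $Q:=S\cup\bigcup_{j\in K}Y_j$.

---

The next lemma shows that Step 2 can be carried out and terminates. It also gives $c\ge0$, as Step 4 requires.

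**Lemma 2** *Step 2 is well-defined and has at most $n$ iterations. It maintains the following properties.*

1. *$z\ge0$, $h\ge0$, and $h(S)=0$.*
2. *$z(N)\le\Delta_2\,z(X)$ for every feasible set $X$.*

*Proof* Both properties hold after Step 1. Suppose that they hold at the start of an iteration. Every feasible set $X$ meets $C$, for otherwise $X\cap N_i\subseteq S$ and $a_i(X)\le a_i(S)<b_i$. In particular $C\ne\emptyset$, so $Z$ exists, and $\alpha\ge0$.

The update lowers each value $h(Y)$ by $\alpha|Y\cap C|$. By the choice of $\alpha$, the function $h$ stays non-negative and $h(Z)$ becomes $0$. The value at the old set $S$ stays $0$ because $S\cap C=\emptyset$. Thus $h(S\cup Z)=0$ by (2), which proves the first property. The second is preserved because $z(N)$ grows by $\alpha|C|\le\alpha\Delta_2$, while $z(X)$ grows by at least $\alpha$. Finally, $S$ gains an element of $C$ in every iteration. □

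## 4 Analysis

We first check the running time. Appendix A finds each set $Z$ with at most $\Delta_2+1$ submodular minimizations, and Step 3 takes $n$ more. By Lemmas 1 and 2, Algorithm 1 therefore runs in polynomial time. For rational data, the numbers also have polynomial length: we have $0\le z(j)\le\rho(\{j\})$, and each of the at most $n$ updates multiplies a common denominator of $z$ by at most $n$ times the denominator of $\rho(Z)$.

It remains to check feasibility and to bound the cost.

**Theorem 1** *Algorithm 1 is a polynomial-time approximation algorithm for SCIP with ratio $\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}$.*

*Proof* The output $Q$ contains $K$, which satisfies the first constraint, and $S$, which satisfies the others. Hence $Q$ is feasible.

Let $X$ be an optimal solution, and let $z$ and $h$ have their final values. For $j\in X\cap I_p$, both $X$ and $X\cap I_p$ contain $j$. The definition of $c(j)$ therefore gives

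$$c(j)\le h(X)\qquad\text{and}\qquad c(j)\le h(X\cap I_p).$$

Since $z$ is linear, (1) holds with $h$ in place of $\rho$. Summing the second inequality over $j\in X$ and using $h\ge0$, we obtain

$$c(X)\le\sum_{p=1}^{\delta}|X\cap I_p|\,h(X\cap I_p)\le\Pi\,h(X).\tag{3}$$

We now use (2) and $h(S)=0$, followed by Lemma 1 with $\tau=h(X)$ and (3). This gives

$$h(Q)\le h(S)+\sum_{j\in K}h(Y_j)=c(K)\le\min\{\Delta_1,1+\Pi\}\,h(X).$$

Lemma 2 gives $z(Q)\le z(N)\le\Delta_2\,z(X)$. As $z(X)$ and $h(X)$ are non-negative and add up to $\rho(X)$, we conclude that

$$\rho(Q)=z(Q)+h(Q)\le\max\{\Delta_2,\min\{\Delta_1,1+\Pi\}\}\,\rho(X).\qquad\square$$

**Remark** For rational data and $\varepsilon>0$, Step 4 may instead use a fully polynomial approximation scheme for the minimum knapsack problem [6]. This returns a set $K$ satisfying the first constraint whose cost $c(K)$ is within a factor $1+\varepsilon$ of the least possible. Then (3) gives $c(K)\le(1+\varepsilon)\Pi\,h(X)$. The same proof thus yields the ratio $\max\{\Delta_2,(1+\varepsilon)\Pi\}$, in time polynomial in the input size and $1/\varepsilon$.

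## A Algorithm for Computing $Z$

Let $h$ be non-negative and submodular, and let $C\ne\emptyset$. The set $Z$ in Step 2 can be found by the well-known discrete Newton method [4, 5].

---

**Algorithm 2**

1. Set $Z:=C$.
2. Put $\alpha:=h(Z)/|Z\cap C|$, and find a minimizer $Y$ of the submodular function $X\mapsto h(X)-\alpha|X\cap C|$.
3. If the minimum is non-negative, output $Z$. Otherwise set $Z:=Y$ and return to Step 2.

---

If the minimum is non-negative, then no set meeting $C$ has ratio below $\alpha$, so the output is correct. If it is negative, then $Y$ meets $C$ because $h\ge0$, and the ratio of $Y$ is strictly less than $\alpha$. Furthermore, $Y$ minimizes $h$ among the sets having exactly $|Y\cap C|$ elements in $C$. Its ratio is therefore determined by the number $|Y\cap C|\in\{1,\dots,|C|\}$. Since the ratios strictly decrease, this number never repeats. Hence $Z$ is replaced at most $|C|$ times, and at most $|C|+1$ minimizations are performed.

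## References

1. Bach, F.R.: Learning with submodular functions: a convex optimization perspective. Found. Trends Mach. Learn. **6**(2–3), 145–373 (2013)
2. Bar-Yehuda, R., Even, S.: A local-ratio theorem for approximating the weighted vertex cover problem. Ann. Discrete Math. **25**, 27–46 (1985)
3. Csirik, J., Frenk, J.B.G., Labbé, M., Zhang, S.: Heuristics for the 0-1 min-knapsack problem. Acta Cybern. **10**(1–2), 15–20 (1991)
4. Dinkelbach, W.: On nonlinear fractional programming. Manag. Sci. **13**(7), 492–498 (1967)
5. Fleischer, L., Iwata, S.: A push-relabel framework for submodular function minimization and applications to parametric optimization. Discrete Appl. Math. **131**(2), 311–322 (2003)
6. Gens, G.V., Levner, E.V.: Computational complexity of approximation algorithms for combinatorial problems. In: Mathematical Foundations of Computer Science 1979, Lecture Notes in Computer Science, vol. 74, pp. 292–300 (1979)
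7. Goel, G., Karande, C., Tripathi, P., Wang, L.: Approximability of combinatorial problems with multi-agent submodular cost functions. In: Proceedings of the 50th Annual Symposium on Foundations of Computer Science, pp. 755–764 (2009)
8. Grötschel, M., Lovász, L., Schrijver, A.: The ellipsoid method and its consequences in combinatorial optimization. Combinatorica **1**(2), 169–197 (1981)
9. Iwata, S., Fleischer, L., Fujishige, S.: A combinatorial strongly polynomial algorithm for minimizing submodular functions. J. ACM **48**(4), 761–777 (2001)
10. Iwata, S., Nagano, K.: Submodular function minimization under covering constraints. In: Proceedings of the 50th Annual Symposium on Foundations of Computer Science, pp. 671–680 (2009)
11. Iyer, R.K., Jegelka, S., Bilmes, J.A.: Curvature and optimal algorithms for learning and minimizing submodular functions. Adv. Neural Inf. Process. Syst. **26**, 2742–2750 (2013)
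12. Kamiyama, N.: A note on submodular function minimization with covering type linear constraints. Algorithmica **80**, 2957–2971 (2018)
13. Koufogiannakis, C., Young, N.E.: Greedy Δ-approximation algorithm for covering with arbitrary constraints and submodular cost. Algorithmica **66**(1), 113–152 (2013)
14. Takazawa, Y., Mizuno, S.: A 2-approximation algorithm for the minimum knapsack problem with a forcing graph. J. Oper. Res. Soc. Japan **60**(1), 15–23 (2017)
15. Schrijver, A.: A combinatorial algorithm minimizing submodular functions in strongly polynomial time. J. Comb. Theory Ser. B **80**(2), 346–355 (2000)
16. Takazawa, Y., Mizuno, S.: An approximation algorithm for the covering 0-1 integer program. RIMS Kôkyûroku **2027**, 10–14 (2017). See also [14]
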